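# A short proof of two generalizations of the semi-graphoid rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules of probabilistic independence allow new independence statements to be derived from given ones. Bolt (2023) showed that the semi-graphoid rule is the first member of two infinite families of rules, $G2a$ and $G2b$, that are sound for discrete random variables. In this paper both families are obtained from one telescoping sum, by an argument that is the same for odd and even numbers of variable sets. A short argument also shows that each member with $n\ge3$ sets $C_i$ strengthens the earlier rule system of Bolt and van der Gaag. Finally, the telescoping sum yields a general rule that includes Bolt's two further rules $A8$ and $A9$.

*Keywords:* Probabilistic independence; Semi-graphoid rule; Conditional entropy

## 1. Introduction

Reasoning with probabilistic models often requires deciding whether some independence statements imply another. The best known tools for this task are the semi-graphoid rules [7]. Studený showed that these rules are incomplete and added five rules, $A3$ to $A7$ [8,9], which Bolt and van der Gaag extended to infinite families $G3$ to $G7$ [2]. In [1], Bolt found two infinite families, $G2a$ and $G2b$, that start from the semi-graphoid rule itself. Their soundness for discrete variables is the main result of that paper.

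The proof in [1], which appears to be the only one in the literature, follows Studený's principle that a rule is sound if the conditional mutual informations on its two sides have the same sum. To verify this equality, the sums are expanded into sixteen families of multiinformation terms. These are regrouped by means of twenty-four summation identities, in four cases: each rule for an odd and for an even number of sets.

In this paper the principle is kept, but the expansion, the regrouping and the distinction by parity are removed. The difference between the two sums turns out to be the total change of one function $F(K)$ as sets $C_1,\dots,C_n$ are added to $K$ one by one and then removed again. It is therefore zero. The function is $H(A\mid K)-H(B\mid K)$ for $G2a$ and $I(A;B\mid K)$ for $G2b$.

The ingredients are classical. Closest to the present argument are two derivations of rules on four variables. Hemmecke et al. [3, Proposition 2.1] in effect obtain $A7$, the second member of $G2a$, by adding four chain rule identities. Kashimura et al. [4, Section 3] obtain $A6$ by applying the chain rule in different orders. Telescoping over initial and final segments of a sequence is familiar from the Csiszár sum identity; see [5]. The two ways in which a change of $I(A;B\mid K)$ is written below express the symmetry of McGill's interaction information [6].

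Section 3 contains the proof, followed by a short proof of the result from [1] that the rules with $n\ge3$ strengthen the earlier rule system. Section 4 answers the question from [1] whether its rules $A8$ and $A9$ can be generalized.

## 2. Preliminaries

### 2.1. Triplets and rules

All variable sets are subsets of a finite set $V$ of discrete random variables, and $XY$ stands for $X\cup Y$. For disjoint sets $X,Y,K$ with $X,Y$ non-empty, the triplet $\langle X,Y\mid K\rangle$ states that $X$ and $Y$ are independent given $K$. It is identified with $\langle Y,X\mid K\rangle$.

A rule is an equivalence between two conjunctions of triplets. It is *sound* if it holds for every distribution. The semi-graphoid rule is

$$A2':\quad \langle A,C\mid D\rangle\wedge\langle B,C\mid AD\rangle\ \leftrightarrow\ \langle A,C\mid BD\rangle\wedge\langle B,C\mid D\rangle .$$

In an instance of a rule, the *named sets* (here $A,B,C$) are non-empty and mutually disjoint. Every rule also admits a *shared set* $D$, possibly empty and disjoint from the named sets, in the third position of all its triplets. A set of triplets is *closed* under a rule if, whenever it contains one side of an instance, it contains the other. As in [1], $\mathcal R$ denotes the system of $A2'$ and the rules $G3$ to $G7$, which are listed in Appendix B.

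### 2.2. Entropy, mutual information and probabilistic independence

The conditional mutual information $I(X;Y\mid K)$ is non-negative, and it is zero exactly when $\langle X,Y\mid K\rangle$ holds [10]. Hence a rule is sound if the mutual informations of its two sides always have the same sum: either side holds exactly when that sum is zero [8].

Two elementary identities for the conditional entropy $H(X\mid K)=H(XK)-H(K)$ are used [10]:

$$H(X\mid K)-H(X\mid KY)=I(X;Y\mid K),\tag{1}$$

$$H(A\mid K)+H(B\mid AK)=H(B\mid K)+H(A\mid BK).\tag{2}$$

Both sides of (2) equal $H(AB\mid K)$. The proofs are written for variables with finitely many values, so that all entropies are finite. Appendix A shows that they also apply to countably many values.

## 3. The two generalizations of rule $A2'$

Let $A,B,C_1,\dots,C_n$, with $n\ge1$, be non-empty, mutually disjoint sets of variables, and let $D$ be a shared set. Write

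$$L_i=DC_1\cdots C_{i-1},\qquad R_i=DC_{i+1}\cdots C_n ,$$

so that $L_1=R_n=D$. The following are Propositions 1 and 2 of [1], with $i$ ranging over $1,\dots,n$.

**Proposition 1.** *The following rule $G2a_n$ is sound:*

$$\begin{aligned}
&\bigwedge_{i\text{ odd}}\big[\langle A,C_i\mid L_i\rangle\wedge\langle B,C_i\mid AR_i\rangle\big]\ \wedge\bigwedge_{i\text{ even}}\big[\langle A,C_i\mid BL_i\rangle\wedge\langle B,C_i\mid R_i\rangle\big]\\
\leftrightarrow\ &\bigwedge_{i\text{ odd}}\big[\langle B,C_i\mid L_i\rangle\wedge\langle A,C_i\mid BR_i\rangle\big]\ \wedge\bigwedge_{i\text{ even}}\big[\langle B,C_i\mid AL_i\rangle\wedge\langle A,C_i\mid R_i\rangle\big].
\end{aligned}$$

**Proposition 2.** *The following rule $G2b_n$ is sound:*

$$\begin{aligned}
&\bigwedge_{i\text{ odd}}\big[\langle A,C_i\mid L_i\rangle\wedge\langle B,C_i\mid AR_i\rangle\big]\ \wedge\bigwedge_{i\text{ even}}\big[\langle B,C_i\mid L_i\rangle\wedge\langle A,C_i\mid BR_i\rangle\big]\\
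\leftrightarrow\ &\bigwedge_{i\text{ odd}}\big[\langle A,C_i\mid BL_i\rangle\wedge\langle B,C_i\mid R_i\rangle\big]\ \wedge\bigwedge_{i\text{ even}}\big[\langle B,C_i\mid AL_i\rangle\wedge\langle A,C_i\mid R_i\rangle\big].
\end{aligned}$$

**Proof of Propositions 1 and 2.** Every real function $F$ on sets of variables satisfies

$$\sum_{i=1}^n\big[F(L_i)-F(L_iC_i)\big]+\sum_{i=1}^n\big[F(R_iC_i)-F(R_i)\big]=0,\tag{3}$$

since the first sum telescopes to $F(D)-F(DC_1\cdots C_n)$ and the second to its negative. Take

$$\begin{aligned}
F(K)&=H(A\mid K)-H(B\mid K)=H(A\mid BK)-H(B\mid AK)&&\text{for }G2a,\\
F(K)&=H(A\mid K)-H(A\mid BK)=H(B\mid K)-H(B\mid AK)&&\text{for }G2b.
\end{aligned}$$

In each line the two expressions agree by (2). Use the first expression for the odd terms of the first sum and the even terms of the second sum, and the second expression for the other terms. By (1), the terms of (3) are

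$$\begin{array}{l|l|l}
 & F(L_i)-F(L_iC_i) & F(R_iC_i)-F(R_i)\\ \hline
G2a,\ i\text{ odd} & I(A;C_i\mid L_i)-I(B;C_i\mid L_i) & I(B;C_i\mid AR_i)-I(A;C_i\mid BR_i)\\
G2a,\ i\text{ even} & I(A;C_i\mid BL_i)-I(B;C_i\mid AL_i) & I(B;C_i\mid R_i)-I(A;C_i\mid R_i)\\ \hline
G2b,\ i\text{ odd} & I(A;C_i\mid L_i)-I(A;C_i\mid BL_i) & I(B;C_i\mid AR_i)-I(B;C_i\mid R_i)\\
G2b,\ i\text{ even} & I(B;C_i\mid L_i)-I(B;C_i\mid AL_i) & I(A;C_i\mid BR_i)-I(A;C_i\mid R_i)
\end{array}$$

The mutual informations with a plus sign are those of the left side of the rule, and those with a minus sign are those of its right side. By (3) the two sides have the same sum, so the rule is sound. □

For $n=1$ both rules are $A2'$. For $n\ge3$ each of them strengthens $\mathcal R$, which is derived in [1, Proposition 3] from seven lemmas. This fact is separate from soundness, and it can be proved directly, with shared sets taken into account. The proof uses the representation from [1,2] of a triplet $\langle X,Y\mid K\rangle$ as an edge $XY$ with label $K$.

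**Proposition 3.** *Let $n\ge3$ and let $G$ be $G2a_n$ or $G2b_n$. Let $P$ be the set of triplets on the left side of $G$, with singletons as named sets and $D=\emptyset$. Then $P$ is not closed under $G$, but it is closed under $\mathcal R$ and under all rules $G2a_l$ and $G2b_l$ other than $G$.*

**Proof.** The graph of $P$ is the complete bipartite graph $K_{2,n}$, with parts $\{A,B\}$ and $\{C_1,\dots,C_n\}$. The edge $AC_1$ has an empty label in $P$ and a label containing $B$ on the right side of $G$. So $P$ is not closed under $G$. Two properties of $P$ can be read from the rules.

1. Consider edges $XC_i$ and $XC_j$ with $X\in\{A,B\}$. If $i-j$ is odd, exactly one of their labels meets $AB$. If $i-j$ is even, the sizes of their labels differ by $|i-j|$.
2. Of the two labels at $C_i$, exactly one meets $AB$, and each $C_j$ with $j\ne i$ lies in exactly one.

Let $Q\subseteq P$ be one side of an instance of a rule from $\mathcal R$, $G2a$ or $G2b$, and suppose that the two sides of this instance differ. It suffices to show that the rule is $G$. The named sets of the instance are the vertices of $Q$, so they are singletons.

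Rule $G3$ is excluded because it has parallel edges. An instance of $G6$ with different sides has at least three edges at one vertex, with labels of equal size. That vertex must be $A$ or $B$, and two of the edges have indices of the same parity, contradicting property 1. For $A2'$, the graph $Q$ is a path of two edges whose labels differ by just one end vertex. By property 1, its middle vertex is some $C_i$. For the remaining rules, $Q$ is a cycle ($G5$), a graph $K_{m,m}$ with $m\ge2$ ($G7$), or a graph $K_{2,l}$ with $l\ge2$ ($G4$, $G2a$, $G2b$).

In every case not yet excluded, $Q$ is therefore connected and contains both edges at some $C_i$. By property 2, every other $C_j$ occurs in some but not all labels of $Q$. It thus lies outside the shared set and is a vertex of $Q$. So $Q$ is bipartite with parts of sizes $2$ and $n\ge3$. This leaves only $G4_n$, $G2a_n$ and $G2b_n$, with $Q=P$ and with $A,B$ in their own roles or exchanged.

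In $G4_n$, both labels at $C_i$ meet $AB$ or neither does, contradicting property 2. Finally, delete $A$ and $B$ from all labels. On either side of $G2a_n$, the labels at $A$ then form a chain under inclusion, as do those at $B$. On either side of $G2b_n$, the labels of $AC_2$ and $AC_3$ are incomparable, since only the first contains $C_3$ and only the second contains $C_2$. So $P$ cannot be a side of both rules, and the rule is $G$. □

## 4. A generalization of the two additional rules

The proof of Propositions 1 and 2 does not depend on the two expressions for $F$ being used alternately. Nor does it depend on the second sum in (3) following the reverse order of the first. To state the resulting rule, define pairs of triplets of two types:

$$\begin{array}{lll}
\text{type a:} & \big(\langle A,C_i\mid K\rangle,\ \langle B,C_i\mid K\rangle\big), & \big(\langle A,C_i\mid BK\rangle,\ \langle B,C_i\mid AK\rangle\big);\\[2pt]
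\text{type b:} & \big(\langle A,C_i\mid K\rangle,\ \langle A,C_i\mid BK\rangle\big), & \big(\langle B,C_i\mid K\rangle,\ \langle B,C_i\mid AK\rangle\big).
\end{array}$$

**Proposition 4.** *Let $A,B,C_1,\dots,C_n,D$ be as in Section 3, and take any two orderings of $C_1,\dots,C_n$. Let $L_i$ and $R_i$ now be the unions of $D$ with the sets preceding $C_i$ in the first and the second ordering, respectively. Fix one of the two types. For each $i$, choose a pair $(s_i,t_i)$ of that type with $K=L_i$ and a pair $(u_i,v_i)$ of that type with $K=R_i$. Then the following rule is sound:*

$$\bigwedge_{i=1}^n (s_i\wedge v_i)\ \leftrightarrow\ \bigwedge_{i=1}^n (t_i\wedge u_i).$$

**Proof.** Each sum in (3) telescopes along its own ordering, so (3) still holds. Take the function $F$ of $G2a$ for type a and that of $G2b$ for type b, and write $I(s)$ for the mutual information of a triplet $s$. By (1), equation (3) becomes

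$$\sum_i\big[I(s_i)-I(t_i)\big]+\sum_i\big[I(v_i)-I(u_i)\big]=0.\qquad\square$$

Write $C_1,C_2,C_3$ for the sets called $C,E,D$ in rules $A8$ and $A9$ of [1]. The left side of each rule is then the conjunction of

$$\langle A,C_1\mid\emptyset\rangle\wedge\langle A,C_2\mid BC_1\rangle\wedge\langle A,C_3\mid C_1C_2\rangle$$

with

$$\begin{aligned}
&\langle B,C_2\mid A\rangle\wedge\langle B,C_3\mid C_2\rangle\wedge\langle B,C_1\mid AC_2C_3\rangle&&\text{for }A8,\\
&\langle B,C_3\mid A\rangle\wedge\langle B,C_1\mid C_3\rangle\wedge\langle B,C_2\mid AC_3C_1\rangle&&\text{for }A9.
\end{aligned}$$

The right sides are obtained by exchanging $A$ and $B$. Both rules are thus instances of Proposition 4 of type a, with first ordering $C_1,C_2,C_3$. The second ordering is $C_2,C_3,C_1$ for $A8$ and $C_3,C_1,C_2$ for $A9$.

## 5. Conclusions and future research

The soundness of $G2a$ and $G2b$ for discrete variables was derived from one telescoping sum. The two families correspond to the two ways of rearranging the chain rule (2) into an equality of differences. Allowing arbitrary orderings gave a rule for any number of variable sets that includes $A8$ and $A9$.

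Proposition 3 establishes non-redundancy only for $G2a_n$ and $G2b_n$ with $n\ge3$. A question for future research is which other instances of Proposition 4 cannot be derived from instances with fewer sets.

## Appendix A. Variables with countably many values

If variables take countably many values, entropies may be infinite. The telescoping is then done before expectations are taken. Fix a joint value of $V$ with positive probability, let $x,y,k$ be its restrictions to $X,Y,K$, and put

$$h(X\mid K)=-\ln\Pr(x\mid k),\qquad \iota(X;Y\mid K)=h(X\mid K)-h(X\mid KY).$$

These numbers are finite and satisfy (1) and (2) in place of $H$ and $I$. The proofs of Propositions 1, 2 and 4 therefore show that the values $\iota$ on the two sides of each rule have the same sum, with probability one.

The negative part of $\iota$ is at most $e^{-\iota}$, and

$$\mathrm E\big[e^{-\iota(X;Y\mid K)}\big]=\sum_{xyk:\ \Pr(xyk)>0}\Pr(x\mid k)\Pr(yk)\le1 .$$

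So expectations may be taken term by term. Since $\mathrm E[\iota(X;Y\mid K)]=I(X;Y\mid K)$, the two sums of mutual informations are equal in $[0,\infty]$. As before, either side of the rule holds exactly when this common sum is zero.

## Appendix B. Rules $G3$ to $G7$

These rules from [2], in the form given in [1], are needed only for Proposition 3. Shared sets are omitted, and $Z_{a:b}$ denotes $Z_a\cdots Z_b$, which is empty if $a>b$.

**$G3$** ($l\ge1$). With $S_i=C_{1:i-1}E_{l-i+2:l}$, $S_i'=C_{i+1:l}E_{1:l-i+1}$, $T_i=C_{1:l-i+1}E_{i+1:l}$ and $T_i'=C_{l-i+2:l}E_{1:i-1}$:

$$\begin{aligned}
&\bigwedge_{i=1}^l\big[\langle A,C_i\mid S_i\rangle\wedge\langle A,C_i\mid BS_i'\rangle\wedge\langle B,E_i\mid T_i\rangle\wedge\langle B,E_i\mid AT_i'\rangle\big]\\
\leftrightarrow\ &\bigwedge_{i=1}^l\big[\langle A,C_i\mid BS_i\rangle\wedge\langle A,C_i\mid S_i'\rangle\wedge\langle B,E_i\mid AT_i\rangle\wedge\langle B,E_i\mid T_i'\rangle\big].
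\end{aligned}$$

**$G4$** ($l\ge2$ even). With $1\le i\le l$, the left side is

$$\bigwedge_{i\text{ odd}}\big[\langle A,C_i\mid BC_{1:i-1}\rangle\wedge\langle B,C_i\mid AC_{i+1:l}\rangle\big]\wedge\bigwedge_{i\text{ even}}\big[\langle A,C_i\mid C_{1:i-1}\rangle\wedge\langle B,C_i\mid C_{i+1:l}\rangle\big],$$

and the right side is obtained by exchanging $A$ and $B$.

In the last three rules, $i$ and $k$ range over $0,\dots,l$, and the indices of the individual sets are read modulo $l+1$.

**$G5$** ($l\ge2$):

$$\bigwedge_i\langle A_i,A_{i+1}\mid A_{i+2}\rangle\ \leftrightarrow\ \bigwedge_i\langle A_i,A_{i+1}\mid A_{i-1}\rangle .$$

**$G6$** ($0\le c\le l$; the sides coincide if $c=0$ or $c=l$):

$$\bigwedge_i\langle A,B_i\mid B_{i+1:i+c}\rangle\ \leftrightarrow\ \bigwedge_i\langle A,B_i\mid B_{i-c:i-1}\rangle .$$

**$G7$** ($l=2m-1$ with $m\ge1$; the sides coincide if $m=1$):

$$\bigwedge_{i\text{ even},\,k\text{ odd}}\langle A_i,A_{i+k}\mid A_{i+1:i+k-1}\rangle\ \leftrightarrow\ \bigwedge_{i\text{ even},\,k\text{ odd}}\langle A_i,A_{i-k}\mid A_{i-k+1:i-1}\rangle .$$

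## References

[1] J.H. Bolt, Two generalizations of the semi-graphoid rule of probabilistic independence and more, Int. J. Approx. Reason. 161 (2023) 108985.

[2] J.H. Bolt, L.C. van der Gaag, Generalized rules of probabilistic independence, in: J. Vejnarová, N. Wilson (Eds.), Symbolic and Quantitative Approaches to Reasoning with Uncertainty, Springer, 2021, pp. 590–602.

[3] R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels, O. Wienand, Three counter-examples on semi-graphoids, Comb. Probab. Comput. 17 (2008) 239–257. Cited as numbered in arXiv:math/0610451.

[4] T. Kashimura, T. Sei, A. Takemura, K. Tanaka, Cones of elementary imsets and supermodular functions: a review and some new results, in: Harmony of Gröbner Bases and the Modern Industrial Society, World Scientific, 2012, pp. 117–152. arXiv:1109.2408.

[5] G. Kramer, Teaching IT: an identity for the Gelfand–Pinsker converse, IEEE Inf. Theory Soc. Newsl. 61 (4) (2011) 4–6.

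[6] W.J. McGill, Multivariate information transmission, Psychometrika 19 (1954) 97–116.

[7] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

[8] M. Studený, Multiinformation and the problem of characterization of conditional independence relations, Probl. Control Inf. Theory 18 (1989) 3–16.

[9] M. Studený, Structural semigraphoids, Int. J. Gen. Syst. 22 (1994) 207–217.

[10] R.W. Yeung, A First Course in Information Theory, Kluwer, 2002.
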